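# A Short Proof of the Convergence of qEUBO in Preferential Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential Bayesian optimization (PBO) searches for a decision maker's favorite alternative by asking for comparisons. Astudillo et al. (2023) proved that, on a finite domain, the acquisition function known as the expected utility of the best option (qEUBO) has Bayesian simple regret $o(1/n)$ after $n$ noisy pairwise queries. Their proof tracks the entropy of the unknown ranking through six lemmas and a supermartingale argument. This work gives a proof that needs only the pigeonhole principle and Hoeffding's inequality: some query must be repeated many times, and its majority winner is a good recommendation. The proof uses just one of the three original assumptions and yields an explicit exponential rate. We also include brief, self-contained proofs of the two one-step optimality guarantees for qEUBO.

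## 1 INTRODUCTION

Preferential Bayesian optimization (PBO) addresses problems in which an objective can be probed only by asking a decision maker (DM) to choose among alternatives (González et al., 2017). An algorithm maintains a posterior distribution on the DM's utility function and picks each query by maximizing an acquisition function (AF). The qEUBO AF scores a query by the posterior expectation of the highest utility it contains.

Astudillo et al. (2023) established two kinds of guarantee for qEUBO. It is one-step Bayes optimal, exactly without noise and approximately with logistic noise (their Theorems 1 and 2). It also has Bayesian simple regret $o(1/n)$ on a finite domain (their Theorem 3). The convergence theorem carries most of that paper's technical work, and it is the theorem we set out to simplify. Since those authors call one-step optimality their main result, we prove all three statements, keeping their numbering.

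Our argument starts from the fact that the pair selected by qEUBO scores at least as well as every other pair. If we can already name its winner $w$ with little expected loss, then no pair $(z,w)$ can offer much more than $w$ alone. Hence $w$ is nearly optimal over the whole domain. To name the winner, we wait until qEUBO selects a pair that it has asked many times before, and take a majority vote.

**Contributions** This work provides the following.

- We give an elementary proof of the convergence theorem. It involves no entropy, no distribution over rankings, and no martingale convergence.
- The same proof gives more. The rate improves from $o(1/n)$ to exponential, and two assumptions on the utility gaps become unnecessary.
- We condense the known proof of one-step optimality to a single chain of inequalities, and prove directly the scalar bound needed for its noisy version. The idea behind this part is not new.

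## 2 RELATED WORK

The closest work is Astudillo et al. (2023). Their convergence proof first relates the probability of a wrong recommendation to the uncertainty about the next comparison. It converts that uncertainty into a decrease in the entropy of the ranking, and then sums the decreases using a supermartingale. Its last step passes from summability to a rate of $o(1/n)$. That step also needs monotonicity, which is available if it is applied to the regret itself.

We keep one idea from their Lemma B.3: compare the selected query with all pairs containing a reference point, and sum over the other point. Their reference point maximizes the posterior mean. Ours is the majority winner of the selected query, and this choice makes the remaining steps unnecessary. We are not aware of another proof of their theorem.

Looking for a single iteration at which the next query is already well understood is a strategy that Bull (2011) used to analyze expected improvement with noise-free function values. Drawing all responses in advance is the standard reward-stack construction for bandits (Lattimore and Szepesvári, 2020, Section 4.6). Majority voting is the classical way to make a noisy comparison reliable.

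The link between the expected utility of the best option and one-step optimality goes back to Viappiani and Boutilier (2010), as does the Lambert $W$ constant in Theorem 2. Lin et al. (2022) introduced the pairwise AF in Bayesian optimization. Section A follows the exchange argument used in these works and by Astudillo et al. (2023).

Finally, several results concern neighboring policies. Li and Gao (2022) obtain finite-time bounds for the knowledge gradient with independent Gaussian rewards. Astudillo et al. (2024) prove consistency of dueling Thompson sampling. Wu and Gardner (2026) derive an analytical knowledge gradient for probit comparisons. We use none of these results.

## 3 PROBLEM SETTING

Let $\mathbb X$ be the set of alternatives, and let $f:\mathbb X\to\mathbb R$ be a random utility function with $\mathbf E|f(x)|<\infty$ for each $x$. A *query* is an ordered tuple $X=(x_1,\dots,x_q)\in\mathbb X^q$, with repeated entries allowed. The DM answers it with an index $r(X)\in\{1,\dots,q\}$. Conditionally on $f$ and on all earlier responses, the answer is $i$ with probability $L_i(f(X))$, where $L$ is a fixed likelihood and $f(X)=(f(x_1),\dots,f(x_q))$.

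Responses are *noise-free* if the chosen entry always has the highest utility in the query. They are *logistic* with noise level $\lambda>0$ if $L_i(f(X))$ is proportional to $\exp(f(x_i)/\lambda)$.

We write $X_m$ for the $m$-th query, $\mathcal D^{(n)}$ for the first $n$ queries and responses, and $\mathbf E_n$ and $\mathbf P_n$ for expectation and probability given $\mathcal D^{(n)}$. The recommendation after $n$ queries is any $\widehat x_n\in\operatorname{argmax}_{x}\mathbf E_n[f(x)]$. As in Astudillo et al. (2023), posterior means are taken to attain their maxima, which is automatic for finite $\mathbb X$. In the finite case, the *Bayesian simple regret* is

$$
R_n=\mathbf E\Big[\max_{x\in\mathbb X}f(x)-f(\widehat x_n)\Big].
$$

## 4 qEUBO

### 4.1 One-Step Bayes Optimality of qEUBO

Put $F(X)=\max_i f(x_i)$, and define

$$
\mathrm{qEUBO}_n(X)=\mathbf E_n[F(X)],\qquad
V_n(X)=\mathbf E_n\Big[\max_{x\in\mathbb X}\mathbf E_{n+1}[f(x)]\;\Big|\;X_{n+1}=X\Big].
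$$

A query is *one-step Bayes optimal* if it maximizes $V_n$. With the current posterior held fixed, we write $V_n^0$ when the next response is noise-free and $V_n^\lambda$ when it is logistic.

**Theorem 1.** *Every maximizer of $\mathrm{qEUBO}_n$ over $\mathbb X^q$ also maximizes $V_n^0$.*

**Theorem 2.** *Let $C\ge0$ solve $Ce^C=(q-1)/e$. Every maximizer $X^*$ of $\mathrm{qEUBO}_n$ satisfies*

$$
V_n^\lambda(X^*)\ge\max_{X\in\mathbb X^q}V_n^0(X)-\lambda C .
$$

Section A contains both proofs.

### 4.2 Convergence Analysis of qEUBO

Now let $q=2$ and $K=|\mathbb X|<\infty$. In this setting, Astudillo et al. (2023) show that $R_n=o(1/n)$ under three assumptions.

1. Distinct alternatives have distinct utilities almost surely.
2. For some $a>1/2$, every query with $x_1\ne x_2$ satisfies $\mathbf P(f(x_{r(X)})=F(X)\mid f)\ge a$ almost surely.
3. For some $\Delta\ge\delta>0$, every posterior and all $x,y\in\mathbb X$ satisfy
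$$
\delta\,\mathbf P_n(f(x)>f(y))\le\mathbf E_n[\{f(x)-f(y)\}^+]\le\Delta\,\mathbf P_n(f(x)>f(y)).
$$

We need only the second. Let $S=\max_x f(x)-\min_x f(x)$, which is integrable.

**Theorem 3.** *Let Assumption 2 hold, and let $X_{m+1}$ maximize $\mathrm{qEUBO}_m$ over $\mathbb X^2$ for each $m\ge0$. Then, for every $n\ge0$,*

$$
R_n\le K^3\,\mathbf E[S]\,\exp\!\Big(-2\big(a-\tfrac12\big)^2\big\lfloor n/K^2\big\rfloor\Big).
$$

*In particular, $R_n=o(1/n)$.*

Ties between queries may be broken by any rule based on the data. The bound does not depend on the rule, so it also covers independent random tie-breaking, by conditioning on the random seed. Section B contains the proof, and Section C records two variations.

## 5 CONCLUSION

This work derives the convergence of qEUBO from a majority vote on one frequently repeated query. The argument removes two assumptions from the theorem of Astudillo et al. (2023) and makes its rate exponential. Like the original theorem, it concerns a finite domain, exact posteriors, and exact maximization of the AF. We have not optimized the dependence on $K$. Sharpening that dependence and treating continuous domains are natural next steps.

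## A PROOFS OF THEOREMS 1 AND 2

In both proofs, $X^*=(x_1^*,\dots,x_q^*)$ maximizes $\mathrm{qEUBO}_n$.

### A.1 Proof of Theorem 1

*Proof.* Fix a query $X$. Let $y_i$ be the recommendation made if $X$ receives the noise-free response $i$, chosen arbitrarily if that response has probability zero. With $Y=(y_1,\dots,y_q)$,

$$
V_n^0(X)=\mathbf E_n[f(y_{r(X)})]\le\mathbf E_n[F(Y)]\le\mathbf E_n[F(X^*)]=\mathbf E_n[f(x^*_{r(X^*)})]\le V_n^0(X^*).\tag{1}
$$

The last inequality holds because the DM's choice is one of the available recommendations. ∎

### A.2 Proof of Theorem 2

*Proof.* Condition on $f$ and set $t_i=(F(X^*)-f(x_i^*))/\lambda$. At least one $t_i$ is zero. Applying $u\le e^{u-1}$ with $u=t_i-C$ to the other $q-1$ terms gives

$$
\sum_{i=1}^q(t_i-C)e^{-t_i}\le-C+(q-1)e^{-C-1}=0 .
$$

The logistic response equals $i$ with probability proportional to $e^{-t_i}$, so $t_{r(X^*)}$ has conditional mean at most $C$. Recommending the DM's choice therefore shows that

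$$
V_n^\lambda(X^*)\ge\mathbf E_n[f(x^*_{r(X^*)})]\ge\mathbf E_n[F(X^*)]-\lambda C .
$$

By (1), $\mathbf E_n[F(X^*)]\ge V_n^0(X)$ for every $X$. ∎

## B PROOF OF THEOREM 3

The only external result we use is the following case of Hoeffding (1963, Theorem 1). If $k$ independent trials each succeed with probability $p\ge1/2$, then at most half of them succeed with probability at most $\exp(-2k(p-1/2)^2)$.

It is convenient to draw the responses in advance. Given $f$, generate independent responses $r_{X,j}$ with law $L(f(X))$, for $X\in\mathbb X^2$ and $j\ge1$. Reveal $r_{X,j}$ when $X$ is asked for the $j$-th time. Each query receives a fresh response with the correct law, so the joint distribution of $f$ and the data is unchanged.

*Proof.* Fix $n$ and put $k=\lfloor n/K^2\rfloor$.

**Majority votes.** For each $X\in\mathbb X^2$, let $w_X$ be the entry of $X$ chosen most often by $r_{X,1},\dots,r_{X,k}$, with ties going to the first entry. Its loss $\ell_X=F(X)-f(w_X)$ lies in $[0,S]$, and it vanishes if more than half of these responses select an entry of highest utility. Assumption 2 and Hoeffding's inequality, applied conditionally on $f$, give

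$$
\mathbf E[\ell_X]\le\mathbf E[S]\,e^{-2k(a-1/2)^2}.\tag{2}
$$

**A repeated query.** There are $K^2$ possible queries and $n+1>kK^2$, so some query occurs at least $k+1$ times among $X_1,\dots,X_{n+1}$. Hence there is a first time $\tau\in\{0,\dots,n\}$ at which the next query $X_{\tau+1}$ has already been asked $k$ times. Let $w=w_{X_{\tau+1}}$.

The data $\mathcal D^{(m)}$ determine $X_{m+1}$, and thus whether $\tau=m$. When $\tau=m$ they also determine $w$, because its $k$ votes have been revealed. For any fixed $z\in\mathbb X$, the maximality of $X_{m+1}$ therefore gives

$$
\mathbf E_m[F(z,w)]\le\mathbf E_m[F(X_{m+1})]\qquad\text{on }\{\tau=m\}.
$$

Integrate over $\{\tau=m\}$, sum over $m=0,\dots,n$, and subtract $\mathbf E[f(w)]$. Since all losses are nonnegative, we obtain

$$
\mathbf E\big[\{f(z)-f(w)\}^+\big]\le\mathbf E[\ell_{X_{\tau+1}}]\le\sum_{X\in\mathbb X^2}\mathbf E[\ell_X].\tag{3}
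$$

**The regret.** Because $\tau\le n$, the point $w$ is a function of $\mathcal D^{(n)}$. The definition of $\widehat x_n$ then gives $\mathbf E[f(\widehat x_n)]\ge\mathbf E[f(w)]$. By (3),

$$
R_n\le\mathbf E\Big[\max_{z}f(z)-f(w)\Big]\le\sum_{z\in\mathbb X}\mathbf E\big[\{f(z)-f(w)\}^+\big]\le K\sum_{X\in\mathbb X^2}\mathbf E[\ell_X].\tag{4}
$$

Bounding each of the $K^2$ terms by (2) proves the theorem. ∎

Note that Hoeffding's inequality is applied only to a fixed query and a fixed number of responses. The sum over $X$ in (3) accounts for the adaptive choice of $X_{\tau+1}$.

## C ADDITIONAL RESULTS

The following variations are not needed for Theorems 1–3. In both, $\mathbb X$ is finite and each query maximizes qEUBO.

### C.1 Results for $q>2$

Suppose that Assumption 1 holds and that, given $f$, the best alternative in each query is chosen with probability at least $a>1/2$. In Section B, take $k=\lfloor n/K^q\rfloor$, let $w_X$ be an alternative of $X$ with the most votes, and replace $(z,w)$ by $(z,w,\dots,w)$. The proof is otherwise unchanged and gives

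$$
R_n\le K^{q+1}\,\mathbf E[S]\,\exp\!\Big(-2\big(a-\tfrac12\big)^2\big\lfloor n/K^q\big\rfloor\Big).
$$

### C.2 Results for Gaussian Priors with Logistic Noise

Let $q=2$, let $f$ be Gaussian with positive definite covariance, and let responses be logistic. Assumption 2 now fails, because utility gaps can be arbitrarily small. Inequality (4) did not use that assumption, so only (2) needs replacing.

If $x_1=x_2$, then $\ell_X=0$. Otherwise the gap $d=|f(x_1)-f(x_2)|$ has a density bounded by some constant $B$. Given $f$, each response is correct with probability $\frac12+\frac12\tanh(d/(2\lambda))$. Hoeffding's inequality and the bound $\tanh u\ge\frac12\min\{u,1\}$ for $u\ge0$ yield, for $k\ge1$,

$$
\begin{aligned}
\mathbf E[\ell_X]
&\le\mathbf E\Big[d\,\exp\!\Big(-\tfrac k2\tanh^2\tfrac{d}{2\lambda}\Big)\Big]\\
&\le B\int_0^\infty t\,e^{-kt^2/(32\lambda^2)}\,\mathrm dt+\mathbf E[d]\,e^{-k/8}\\
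&=\frac{16B\lambda^2}{k}+\mathbf E[d]\,e^{-k/8}.
\end{aligned}
$$

Substituting into (4) shows that $R_n=O(1/n)$ in this model.
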